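# The Batch Size Needed to Recover the Hessian from Gradients with Target Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamshidi, Haitsiukevich and Puolamäki (2026) proved that the empirical covariance of batch gradients recovers the Hessian of a $d$-dimensional linear regression when the target-noise variance equals the batch size $n$. For accuracy $\epsilon$ throughout a ball of radius $\sqrt d$, their theorem needs $n\gtrsim d^3/\epsilon^2$. We show that the correct order is $d/\epsilon$, with the same number of batches. This follows from a dimension-free bound that holds for every batch size and for all parameters simultaneously. For every Gaussian design, the bound is sharp up to an absolute constant in the batch size, number of batches, radius, effective rank and confidence level. In an explicit range, no other function of the same gradients achieves a better rate. We also prove that the same estimator recovers the Gauss–Newton matrix of a deep ReLU network, uniformly over bounded weights.

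## 1 Introduction

An optimiser that sees only batch gradients can learn about curvature from their spread. Such an estimate should be accurate at many parameters at once, because the optimiser chooses its iterates using the same data. We determine how large the batches must be for this to happen.

There are $k$ batches of $n$ independent observations,
$$y_{ij}=x_{ij}^\top w_0+\sqrt n\,\xi_{ij},\qquad i\in[n],\ j\in[k].$$
The $\xi_{ij}$ are standard Gaussian and independent of the inputs. The inputs are i.i.d. and centred, have covariance $\Sigma$, and satisfy
$$\mathbb E e^{v^\top x}\le e^{v^\top Mv/2}\quad\text{for all }v\in\mathbb R^d,\qquad 0\preceq M\preceq I. \tag{1}$$
This implies $\Sigma\preceq M$. The case $M=I$ is the assumption of Jamshidi et al. (2026), and for Gaussian inputs one may take $M=\Sigma$. Put $L^{(j)}(w)=\frac1{2n}\sum_i(x_{ij}^\top w-y_{ij})^2$, $\nabla L=\frac1k\sum_j\nabla L^{(j)}$, and
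$$S_g(w)=\frac1k\sum_{j=1}^k\big(\nabla L^{(j)}(w)-\nabla L(w)\big)\big(\nabla L^{(j)}(w)-\nabla L(w)\big)^\top .$$

**Problem (uniform recovery).** For which $n$ and $k$ is it true, with probability $1-\delta$, that $\|S_g(w)-\Sigma\|_{\rm op}\le\epsilon$ for all $\|w-w_0\|_2\le R$?

Theorem 4.1 of Jamshidi et al. gives sufficient conditions for $R\asymp\sqrt d$, and we know of no later improvement. At that radius the two results compare as follows, up to constants.

| | Jamshidi et al. | This paper |
|---|---|---|
| Batch size $n$ | $d^2(d+\log(k/\delta))/\epsilon^2$ | $d/\epsilon+\epsilon\log(1/\delta)$ |
| Number of batches $k$ | $(d+\log(1/\delta))/\epsilon^2$ | the same |
| Further conditions | $d\gtrsim\log(k/\delta)$, $\lambda_{\min}(\Sigma)$ constant | none |

Two observations lead to the answer.

**Insight 1: The batch Hessians need not be accurate.** The earlier proof makes every batch Hessian $\epsilon/d$-close to $\Sigma$. Only their mean squared fluctuation across batches matters, and it can be small even when every batch Hessian is singular.

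**Insight 2: Uniformity costs as much as one sample.** A parameter chosen after seeing the data can point along a single input and inflate one batch gradient. Up to constants, no choice of parameter does more damage beyond the bias.

**Our Contributions.** **(1)** We bound the error for every $n\ge1$ and all $w\in\mathbb R^d$ (Theorem 4.1). **(2)** We prove a matching lower bound for every Gaussian design (Theorem 5.1) and a minimax lower bound (Theorem 5.2). **(3)** We derive a preconditioning guarantee that does not depend on the condition number (Corollary 6.1). **(4)** We extend uniform recovery to ReLU networks (Theorem 7.1), a case whose theory Jamshidi et al. left open.

## 2 Related Work

**Curvature from noisy targets.** Backpropagating random vectors to estimate curvature appears in Martens et al. (2012), and Liu et al. (2024) use batch gradients with resampled labels. The link between label noise and the Gauss–Newton matrix also underlies the analysis of Damian et al. (2021). Besides their uniform theorem, Jamshidi et al. bound the bias at a fixed $w$ by $O(\|w-w_0\|_2^2/n)$. A commented-out passage in their arXiv source conjectures that $n\gtrsim R^2/\epsilon$ suffices uniformly, with $d/\epsilon^2$ batches up to logarithms. We prove this at their radius $\sqrt d$ and disprove it for general $R$.

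**Uniform control of gradient noise.** Wang and Wu (2023) compare the second moment of clean single-sample gradients with the Hessian. For Gaussian inputs and about $d^2$ samples, their comparison holds within constant factors for all parameters and directions. When $n=1$, the part of $S_g$ that is quadratic in $w$ involves a fourth-order sample tensor. Al-Ghattas et al. (2025) give sharp bounds for such tensors, in which the squared effective rank already appears. Our theorem determines the effect of batching and of the target noise.

**Covariance estimation.** Koltchinskii and Lounici (2017) found the effective-rank rate when the inputs are observed directly. Our Lemma B.1 is a tail-probability version of the Gaussian smoothing used by Catoni and Giulini (2017) and Zhivotovskiy (2024). We also use the principle, exploited by Oliveira (2016), that lower tails of sums of squares require only fourth moments.

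## 3 Warm-up: The Error Is Quadratic in $w$

Write $u=w-w_0$ and
$$H_j=\frac1n\sum_i x_{ij}x_{ij}^\top,\qquad E_j=H_j-\Sigma,\qquad \zeta_j=\frac1{\sqrt n}\sum_i\xi_{ij}x_{ij}.$$
Then
$$\nabla L^{(j)}(w)=\Sigma u+E_ju-\zeta_j. \tag{2}$$
Let $\widehat{\rm Cov}$ and $\widehat{\rm Var}$ denote the empirical covariance and variance over $j$, normalised by $1/k$.

**Example 3.1.** Expanding the squares gives
$$S_g(w_0+u)+S_g(w_0-u)-2S_g(w_0)=2\,\widehat{\rm Cov}(H_ju).$$
Hence every unit vector $v$, even one that depends on the data, satisfies
$$\sup_{\|w-w_0\|_2\le R}\|S_g(w)-\Sigma\|_{\rm op}\ge\tfrac12R^2\,\widehat{\rm Var}(v^\top H_jv). \tag{3}$$

For standard Gaussian inputs, a fixed $v$ makes the right side of order $R^2/n$. If $d\gg n$, taking $v$ parallel to $x_{11}$ makes $v^\top H_1v$ of order $d/n$, which contributes $R^2d^2/(n^2k)$. The next section shows that there is no further dependence on $R$.

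## 4 Gradient Covariance Recovers $\Sigma$ at a Sharp Rate

For $0<\delta\le1/e$, define
$$t=\log(1/\delta),\qquad r=\max\{1,\operatorname{tr}M\},\qquad D=r+t,$$
$$\Psi(R)=\sqrt{\frac Dk}+\frac{D\log(D/\delta)}{nk}+\frac{R^2}{n}+\frac{R^2D^2}{n^2k}.$$

**Theorem 4.1.** *Assume (1), $n\ge1$ and $k\ge D$. With probability at least $1-\delta$, simultaneously for all $w\in\mathbb R^d$,*
$$\|S_g(w)-\Sigma\|_{\rm op}\le C\,\Psi(\|w-w_0\|_2)$$
*and*
$$\|\nabla L(w)-\Sigma(w-w_0)\|_2\le C\sqrt{\frac Dk}\Big(1+\frac{\|w-w_0\|_2}{\sqrt n}\Big).$$
*Here $C$ is an absolute constant.*

The delicate part of the proof is the interaction between $E_ju$ and $\zeta_j$. Cauchy–Schwarz would leave an error of order $R/\sqrt n$ and so lose a factor $1/\epsilon$ in the batch size. We instead write $2ab=a^2+b^2-(a-b)^2$, so that the mixed square needs only a lower-tail bound. Proofs are in Appendix B.

For $\epsilon\in(0,1)$, the theorem gives uniform recovery as soon as
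$$k\ge C\frac D{\epsilon^2},\qquad n\ge C\Big(\frac{R^2}\epsilon+\frac{RD}{\sqrt{k\epsilon}}+\frac{D\log(D/\delta)}{k\epsilon}\Big). \tag{4}$$

### 4.1 Large Batch Size

**Corollary 4.2.** *Let $M=I$, $k\ge C(d+t)/\epsilon^2$ and $n\ge C(d/\epsilon+\epsilon t)$. With probability at least $1-\delta$, we have $\|S_g(w)-\Sigma\|_{\rm op}\le\epsilon$ for all $\|w-w_0\|_2\le\sqrt d$.*

Indeed, with $R=\sqrt d$, the last two terms in (4) are at most $\sqrt{dD\epsilon}\le d/\epsilon+\epsilon D$ and $2\epsilon D$, respectively. For fixed $\delta$, the total number of observations falls from at least $d^4/\epsilon^4$ to $d^2/\epsilon^3$.

### 4.2 Small Batch Size

Fix $\delta$ and take $k\asymp r/\epsilon^2$. The batch-size condition becomes
$$n\gtrsim R^2/\epsilon+R\sqrt{r\epsilon}+\epsilon\log(2r).$$
On a ball of fixed radius and at fixed accuracy, batches of size $O(\sqrt r)$ therefore suffice, with no truncation of the gradients.

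## 5 Recovery of $\Sigma$ Fails below the Threshold

**Theorem 5.1.** *Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is any covariance matrix with $\|\Sigma\|_{\rm op}=1$, and take $M=\Sigma$. For all $n\ge1$, $k\ge D$ and $R\ge0$,*
$$\mathbb P\Big(\sup_{\|w-w_0\|_2\le R}\|S_g(w)-\Sigma\|_{\rm op}\ge c\,\Psi(R)\Big)\ge c\sqrt\delta,$$
*where $c>0$ is an absolute constant.*

Thus, for $\delta<c^2$ and $k\ge D$, the $(1-\delta)$-quantile of the uniform error has order exactly $\Psi(R)$, and the conditions (4) are necessary up to constants.

This settles the conjecture in Section 2. For $\Sigma=I$, fixed $\delta$ and $k\asymp d/\epsilon^2$, the term $R^2/\epsilon$ dominates the threshold exactly when $R^2\gtrsim d\epsilon^3+\epsilon^2\log(2d)$. For $R=1$ and fixed $\epsilon$, the conjecture predicts a bounded batch size. In fact $n\gtrsim d/\sqrt k$ is necessary, which is $\sqrt d$ up to logarithms when $k=\widetilde O(d)$.

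Next we allow arbitrary estimators, including those that try to subtract the bias.

**Theorem 5.2.** *Let $k\ge d\ge d_0$, where $d_0$ is an absolute constant. Fix $w,w_0$ with $\|w-w_0\|_2=R\le\sqrt n$. Let $\widehat\Sigma$ be any function of $w$, $w_0$ and $\nabla L^{(1)}(w),\dots,\nabla L^{(k)}(w)$. There is an input law satisfying (1) with $M=I$ and $\Sigma\succeq I/2$ under which, with probability at least $1/2$,*
$$\|\widehat\Sigma-\Sigma\|_{\rm op}\ge c\Big(\sqrt{\frac dk}+\frac{R^2}n\min\Big\{1,\sqrt{\frac{nd}k}\Big\}\Big).$$

When $n\ge\max\{d,R^2\}$ and $2d\le k\le nd$, the minimax rate at constant confidence is therefore $\sqrt{d/k}+R^2/n$, and $S_g$ attains it at all points of the ball at once. The lower bound concerns gradients at one parameter. It does not apply to finite differences between several parameters.

## 6 Gradient-Only Application: Preconditioning

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. The next result uses the noisy gradients for both the preconditioner and the search direction, and reuses the same data at every step.

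**Corollary 6.1.** *Replace (1) by $\Sigma\succ0$ and $\mathbb Ee^{v^\top x}\le e^{K^2\|v\|_\Sigma^2/2}$ for all $v$, and define $\Psi$ with $r=d$. Suppose that $R\ge1$ and $CK^2\Psi(KR)\le\epsilon\le1/4$. With probability at least $1-\delta$,*
$$(1-\epsilon)\Sigma\preceq S_g(w)\preceq(1+\epsilon)\Sigma\qquad\text{whenever }\|w-w_0\|_\Sigma\le R.$$
*On the same event, the iteration $w_{s+1}=w_s-S_g(w_s)^{-1}\nabla L(w_s)$, started at any such $w_1$, satisfies*
$$\|w_{s+1}-w_0\|_\Sigma\le(2\epsilon)^sR+4\epsilon\qquad\text{for all }s\ge1.$$

## 7 Extension to Non-Linear Models

Consider a scalar ReLU network $f_w(x)=W_m\sigma(W_{m-1}\cdots\sigma(W_1x))$ with $p$ weights in total. Let
$$\mathcal W=\{w:\|W_1\|_F\le B,\ \|W_\ell\|_{\rm op}\le B\text{ for }\ell\ge2\},\qquad\Lambda=mB^{2m-2}.$$
Let $J_w(x)$ be the gradient in $w$ computed by backpropagation with $\sigma'(s)=\mathbf 1\{s>0\}$. The targets are $y_{ij}=f_{w_0}(x_{ij})+\sqrt n\,\xi_{ij}$ with $w_0\in\mathcal W$. We form $S_g(w)$ from the batch gradients $\frac1n\sum_i(f_w(x_{ij})-y_{ij})J_w(x_{ij})$.

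The matrix recovered is the Gauss–Newton matrix $G(w)=\mathbb EJ_w(x)J_w(x)^\top$. It equals the expected backpropagated Hessian at $w_0$, and the two have the same layerwise diagonal blocks at every $w$.

**Theorem 7.1.** *Assume (1) with $M=I$, and let $R>0$. Suppose that $n\ge d+\log(k/\delta)$ and $k\ge V:=pm\log^3(pnk/\delta)$. With probability at least $1-\delta$, for all $w\in\mathcal W$ with $\|w-w_0\|_2\le R$,*
$$\|S_g(w)-G(w)\|_{\rm op}\le C\Lambda\Big(\sqrt{\frac Vk}+\frac{\Lambda R^2}n\Big).$$

The batch size may be much smaller than $p$, and activation patterns may change freely within the ball.

## 8 Conclusion and Future Work

We have determined the order of the uniform error of the calibrated gradient covariance in linear regression. At radius $\sqrt d$ and fixed confidence, the required batch size is $\Theta(d/\epsilon)$. We have not determined the minimax rate outside the range given after Theorem 5.2. For networks, we do not claim that the logarithms or the dependence on depth are optimal.

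## References

- O. Al-Ghattas, J. Chen, D. Sanz-Alonso (2025). Sharp concentration of simple random tensors. *Information and Inference* 14.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- O. Catoni, I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv preprint.
- A. Damian, T. Ma, J. Lee (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
- A. Jamshidi, K. Haitsiukevich, K. Puolamäki (2026). Information hidden in gradients of regression with target noise. *AISTATS*, PMLR 300, 973–981. arXiv:2601.18546.
- V. Koltchinskii, K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
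- H. Liu, Z. Li, D. Hall, P. Liang, T. Ma (2024). Sophia: a scalable stochastic second-order optimizer for language model pre-training. *ICLR*.
- J. Martens, I. Sutskever, K. Swersky (2012). Estimating the Hessian by back-propagating curvature. *ICML*.
- A. Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
- R. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.
- M. Wang, L. Wu (2023). A theoretical analysis of noise geometry in stochastic gradient descent. arXiv:2310.00692.
- N. Zhivotovskiy (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* 29.

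## A Preliminaries

### A.1 Notation

The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We put $N=nk$, $s_j^2=\frac1n\sum_i\xi_{ij}^2$ and $\|\theta\|_M^2=\theta^\top M\theta$. A bar denotes an average over $j$. Unlabelled norms are Euclidean or operator norms. For a vector-valued multilinear map $T$, $\|T\|$ is the maximum of $\|T(v_1,\dots,v_q)\|$ over unit vectors.

### A.2 Useful Prior Results

Results without a separate citation are standard; see Vershynin (2018) and Wainwright (2019).

**Bernstein's inequality.** For independent centred $Z_i$ with $\|Z_i\|_{\psi_1}\le K_i$, with probability at least $1-2e^{-\tau}$,
$$\Big|\sum Z_i\Big|\lesssim\Big(\tau\sum K_i^2\Big)^{1/2}+\tau\max K_i.$$
Also $\|YZ-\mathbb EYZ\|_{\psi_1}\lesssim\|Y\|_{\psi_2}\|Z\|_{\psi_2}$.

**Sub-Gaussian matrices.** For $s$ independent inputs satisfying (1), $\|\sum x_ix_i^\top\|\lesssim s+d+\tau$ with probability at least $1-e^{-\tau}$.

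**Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $K\sqrt{2\tau}$ with probability at most $e^{-\tau}$.

**Lower tails (Maurer, 2003).** For i.i.d. $Z_j\ge0$, with probability at least $1-e^{-\tau}$, $\frac1k\sum_{j\le k}Z_j\ge\mathbb EZ-\sqrt{2\tau\,\mathbb EZ^2/k}$.

**Paley–Zygmund.** For $Z\ge0$, $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$. This is at least $1/12$ when $Z$ is the squared norm of a centred Gaussian vector.

**Fano's inequality.** If each of $s$ laws has Kullback–Leibler divergence at most $\kappa$ from one reference law, then every test among them errs, under one of them, with probability at least $1-(\kappa+\log2)/\log s$.

**Symmetrisation (Ledoux and Talagrand, 1991).** Let $Z_i$ be independent random elements of a normed space and let $t\ge1$. The $L_t$ norm of $\|\sum(Z_i-\mathbb EZ_i)\|$ is at most $\sqrt{2\pi}$ times that of $\|\sum\gamma_iZ_i\|$, where the $\gamma_i$ are independent standard Gaussians.

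**Sign patterns (see Bartlett et al., 2019).** For $s\ge p$ polynomials $P_i$ of degree at most $m$ on $\mathbb R^p$, the vector $(\mathbf 1\{P_i>0\})_{i\le s}$ takes at most $2(2esm/p)^p$ values.

## B Proofs

### B.1 Proof of Theorem 4.1

We need two lemmas. The first replaces a union bound over a net.

**Lemma B.1.** *For a random $q$-linear map $T$ on $\mathbb R^d$, an event $\mathcal G$ and $s>0$,*
$$\mathbb P(\|T\|>4^qs,\ \mathcal G)\le e^{3qr}\sup_{\|\theta_1\|_M,\dots,\|\theta_q\|_M\le1}\mathbb P(\|T(\theta_1,\dots,\theta_q)\|>s,\ \mathcal G).$$

*Proof.* Let $\theta\sim\mathcal N(0,I/(16r))$. For a unit vector $v$, write $\theta=av+\theta_\perp$ with $\theta_\perp\perp v$; the two parts are independent. Since $\mathbb E\|\theta_\perp\|_M^2\le1/16$, Markov's inequality gives $\mathbb P(\|\theta_\perp\|_M\le1/2)\ge3/4$. Also $\mathbb P(1/4\le|a|\le1/2)\ge\sqrt{2r/\pi}\,e^{-2r}$. As $M\preceq I$ and $r\ge1$,
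$$\mathbb P(\|\theta\|_M\le1,\ |v^\top\theta|\ge1/4)\ge e^{-3r}.$$

For a fixed $T$, freeze the other arguments and the output direction at a maximiser. This gives a unit vector $v$ with $\|T(\theta,\cdot,\dots,\cdot)\|\ge\|T\|\,|v^\top\theta|$ for all $\theta$. Apply this successively to independent copies $\theta_1,\dots,\theta_q$. With probability at least $e^{-3qr}$, all of them have $M$-norm at most one and $\|T(\theta_1,\dots,\theta_q)\|\ge4^{-q}\|T\|$. Fubini's theorem finishes the proof. ∎

**Lemma B.2.** *Let $Y_1,\dots,Y_k$ be independent, each an average of $n$ independent centred variables of $\psi_1$ norm $O(1)$. Then $\mathbb EY_j^4\lesssim n^{-2}$, and with probability at least $1-2e^{-\tau}$,*
$$\|Y\|_2\lesssim\sqrt{(k+\tau)/n}+\tau/n.$$

*Proof.* By Bernstein's inequality and quantile coupling, there are independent standard exponential variables $\chi_j$ such that
$$|Y_j|\lesssim\sqrt{(1+\chi_j)/n}+(1+\chi_j)/n.$$
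This gives the moment bound. Write $\chi_j=(\gamma_{2j-1}^2+\gamma_{2j}^2)/2$ with $\gamma\sim\mathcal N(0,I_{2k})$. Then $\sum\chi_j\le\|\gamma\|_2^2$ and $\|\chi\|_2\le\|\gamma\|_4^2$. Both norms of $\gamma$ are 1-Lipschitz, with means at most $\sqrt{2k}$ and $(6k)^{1/4}$. Gaussian concentration gives $\sum\chi_j\lesssim k+\tau$ and $\|\chi\|_2\lesssim\sqrt k+\tau$ with the stated probability, and the claim follows. ∎

*Proof of the theorem.* Put
$$\alpha=\sqrt{\frac Dk}+\frac{D\log(D/\delta)}{nk},\qquad\beta=\frac1n+\frac{D^2}{n^2k},\qquad\tau=12D,$$
so that $\Psi(R)=\alpha+R^2\beta$. Since $\log(k/D)\le\sqrt{k/D}$, we have $D\log(k/\delta)/(nk)\le\alpha$.

There is an event $\mathcal G$, determined by $\xi$ and of probability at least $1-\delta/2$, on which
$$\Big|\frac1k\sum_js_j^2-1\Big|\lesssim\sqrt{\frac Dk},\qquad\max_js_j^2\lesssim1+\frac{\log(k/\delta)}n,\qquad\Big(\sum_js_j^4\Big)^{1/2}\lesssim\sqrt k+\frac tn.$$
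The first two bounds follow from Bernstein's inequality, and the third from Lemma B.2 applied to $s_j^2-1$.

Fix $\theta_1,\theta_2,\theta_3$ of $M$-norm at most one. Set $a_j=\theta_1^\top\zeta_j$, $a_j'=\theta_2^\top\zeta_j$ and $Y_j=\theta_2^\top E_j\theta_3$. Each estimate in Steps 1–4 holds on $\mathcal G$ outside an event of probability at most $10e^{-\tau}$.

*Step 1: the noise term.* Given $\xi$, the products $a_ja_j'$ are independent, with means $s_j^2\theta_1^\top\Sigma\theta_2$ and centred $\psi_1$ norms $O(s_j^2)$. Bernstein's inequality gives
$$\Big|\frac1k\sum_ja_ja_j'-\theta_1^\top\Sigma\theta_2\Big|\lesssim\sqrt{\frac Dk}+\frac{\sqrt\tau}{k}\Big(\sqrt k+\frac tn\Big)+\frac\tau k\Big(1+\frac{\log(k/\delta)}n\Big)\lesssim\alpha. \tag{5}$$

*Step 2: the Hessian fluctuations.* By Lemma B.2 and $\tau\lesssim k$,
$$k^{-1/2}\|Y\|_2\lesssim\sqrt\beta. \tag{6}$$

*Step 3: the interaction.* Let $b_j=\pm\sqrt{\alpha/\beta}\,Y_j$, with one sign for all $j$. Since $\xi$ is centred and independent of the inputs, $\mathbb Ea_jb_j=0$. Thus $\mathbb E(a_j-b_j)^2\ge\mathbb Ea_j^2$. Moreover $\mathbb Ea_j^4\lesssim\mathbb Es_j^4\le3$, and $\mathbb Eb_j^4\lesssim\alpha^2$ because $\beta\ge1/n$. The lower-tail inequality, applied without conditioning, gives
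$$\frac1k\sum_j(a_j-b_j)^2\ge\mathbb Ea_1^2-C\sqrt{D/k}\,(1+\alpha)\ge\mathbb Ea_1^2-C\alpha.$$
By (5) with $\theta_1$ in both arguments, $\frac1k\sum a_j^2\le\mathbb Ea_1^2+C\alpha$. By (6), $\frac1k\sum b_j^2\le C\alpha$. The identity $2ab=a^2+b^2-(a-b)^2$ now yields $\frac1k\sum a_jb_j\le C\alpha$. Using both signs,
$$\Big|\frac1k\sum_ja_jY_j\Big|\lesssim\sqrt{\alpha\beta}. \tag{7}$$

*Step 4: the means.* Given $\xi$, the average $\bar a$ is sub-Gaussian with variance proxy $k^{-2}\sum s_j^2\lesssim1/k$. The variable $\bar Y$ averages $N$ independent sub-exponential variables. Hence
$$|\bar a|\lesssim\sqrt{D/k},\qquad|\bar Y|\lesssim\sqrt{D/N}. \tag{8}$$

*Step 5: uniformity.* The five left sides in (5)–(8) are norms of values of multilinear maps of order at most three. By Lemma B.1, the same bounds hold for the norms of these maps, with total failure probability at most $\delta/2+50e^{9r-\tau}\le\delta$.

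Put $h_j=E_ju-\zeta_j$. By (2), $\bar h=\nabla L(w)-\Sigma u$, so (8) gives the second claim. Finally $S_g(w)=\frac1k\sum h_jh_j^\top-\bar h\bar h^\top$, and therefore, for every $u$,
$$\|S_g(w)-\Sigma\|\lesssim\alpha+\|u\|\sqrt{\alpha\beta}+\|u\|^2\beta+\frac Dk\Big(1+\frac{\|u\|^2}n\Big)\lesssim\alpha+\|u\|^2\beta.\qquad∎$$

### B.2 Proof of Theorem 5.1

It suffices to treat the four terms of $\Psi(R)$ separately and then use the largest. Take $\Sigma=\operatorname{diag}(\lambda_l)$ with $\lambda_1=1$. We use the following fact. If a centred Gaussian vector $X$ has covariance of trace at least $r\nu^2$ and norm at least $\nu^2$, then
$$\mathbb P(\|X\|^2\ge\nu^2D/8)\ge c\delta^{1/4}. \tag{9}$$
For $r\ge t$, this follows from Paley–Zygmund. For $t>r$, apply the standard Gaussian bound $\mathbb P(\gamma^2\ge s)\ge ce^{-s}$, with $s=t/4$, in a top eigendirection.

We may write $\zeta_j=s_jz_j$, where the $z_j$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $s=(s_j)$. Let $S=S_g(w_0)$. If $S'$ has the same law as $S$, then
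$$\mathbb P(\|S-\Sigma\|\ge a)\ge\tfrac12\mathbb P(\|S-S'\|\ge2a). \tag{10}$$

*First term.* Let $Z$ have rows $z_j^\top$, and put $A=\operatorname{diag}(s)(I-\mathbf 1\mathbf 1^\top/k)\operatorname{diag}(s)$, so that $S=Z^\top AZ/k$. Form $S'$ by replacing $Z$ with an independent copy $Z'$. The matrices $P=(Z+Z')/\sqrt2$ and $Q=(Z-Z')/\sqrt2$ are independent copies of $Z$. If $p,q$ are their first columns, then
$$(S-S')e_1=(P^\top Aq+Q^\top Ap)/k.$$
Given $A$ and $P$, this vector is centred Gaussian, and its $l$th coordinate has variance at least $\lambda_l\|Ap\|^2/k^2$.

The diagonal entries of $A$ give $\|A\|_F^2\ge(\sum s_j^2)^2/(4k)$. Two applications of Paley–Zygmund show that, with probability at least $1/144$, we have $\sum s_j^2\ge k/2$ and $\|Ap\|^2\ge\|A\|_F^2/2\ge k/32$. Now (9) and (10) give an error of at least $c\sqrt{D/k}$ with probability at least $c\delta^{1/4}$.

*Second term.* Let $J$ maximise $s_j$. Since $ns_j^2\ge\xi_{1j}^2$,
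$$\mathbb P\Big(s_J^2\ge\frac{\log(k/\delta)}{4n}\Big)\ge1-\big(1-c(\delta/k)^{1/4}\big)^k\ge c\delta^{1/4}.$$
This time form $S'$ by replacing only $z_J$ with an independent copy $z'$. As $J$ depends only on $s$, the law of $S$ is preserved. Let $\mu$ be the mean of the other $\zeta_j$, and let $v=z_J/\|z_J\|$. The one-point update formula for a covariance gives
$$v^\top(S-S')v=\frac{k-1}{k^2}\Big[s_J^2\big(\|z_J\|^2-(v^\top z')^2\big)-2s_J(v^\top\mu)\,v^\top(z_J-z')\Big].$$
We condition successively on $s$, $z_J$ and $z'$. By (9), $\|z_J\|^2\ge D/8$ with probability at least $c\delta^{1/4}$. Next, $(v^\top z')^2\le1/8\le D/16$ with probability at least $c$. Finally, $\mu$ is conditionally symmetric, so its contribution is nonnegative with probability at least $1/2$. By (10), the error is at least $cD\log(k/\delta)/(nk)$ with probability at least $c\sqrt\delta$. This suffices because $k\ge D$.

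*Third term.* Use (3) with $v=e_1$. The variables $v^\top H_jv$ are i.i.d. with law $\chi_n^2/n$. Their empirical variance has mean $2(1-1/k)/n\ge1/n$ and second moment at most $\mathbb E(\chi_n^2/n-1)^4\lesssim n^{-2}$. Paley–Zygmund gives an error of at least $R^2/(4n)$ with probability at least $c$.

*Fourth term.* If $D<32n$, this term is at most 32 times the third. Otherwise take $v=x_{11}/\|x_{11}\|$. By (9), $v^\top H_1v\ge D/(8n)$ with probability at least $c\delta^{1/4}$. Given the first batch, Markov's inequality gives $v^\top H_2v\le2\le D/(16n)$ with probability at least $1/2$. On these events,
$$\widehat{\rm Var}(v^\top H_jv)\ge\frac{(v^\top H_1v-v^\top H_2v)^2}{2k}\ge\frac{D^2}{512\,n^2k},$$
and (3) completes the proof. ∎

### B.3 Proof of Theorem 5.2

Rotate so that $w-w_0=Re_1$, and put $b=R^2/n\le1$. Choose at least $e^{cd}$ unit vectors $v\in\mathbb R^{d-1}$ whose pairwise inner products are at most $1/2$ in absolute value. Random normalised sign vectors provide such a family, by Hoeffding's inequality.

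For each $v$, define $x=(a,x')$ by
$$\mathbb P(a=0)=\tfrac12,\qquad\mathbb P(a=1)=\mathbb P(a=-1)=\tfrac14,\qquad x'\mid a\sim\mathcal N\big(0,\tfrac12(I+\eta\,\omega(a)vv^\top)\big).$$
Here $0<\eta\le1/4$, and $\omega$ is a function with $|\omega|\le2$ and $\mathbb E\omega(a)\ge0$. The conditional covariance is at most $I$, so (1) holds with $M=I$. The covariance is $\Sigma_v=\frac12I+\frac12\eta\,\mathbb E\omega(a)\,vv^\top$, with $v$ padded by a zero. Distinct members of the family are at least $\eta\,\mathbb E\omega(a)/4$ apart in operator norm.

A batch gradient equals $\sum_i\rho_ix_i$, where $\rho_i=(Ra_i-\sqrt n\,\xi_i)/n$. Reveal all $(a_i,\xi_i)$ to the estimator. Their law does not depend on $v$, and they determine the first coordinate of the gradient. The other coordinates have conditional law
$$\mathcal N\big(0,\tfrac12(UI+\eta\Delta vv^\top)\big),\qquad U=\sum_i\rho_i^2,\quad\Delta=\sum_i\rho_i^2\omega(a_i).$$
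The divergence of this law from the one with $\eta=0$ is $\frac12(y-\log(1+y))\le y^2/2$, where $y=\eta\Delta/U\in[-1/2,1/2]$. Over all batches, the divergence is thus at most $k\eta^2\,\mathbb E(\Delta/U)^2$. Whenever this is at most a sufficiently small multiple of $d$, Fano's inequality forces an error of at least $c\eta\,\mathbb E\omega(a)$ with probability at least $1/2$.

First take $\omega\equiv1$ and $\eta=c\sqrt{d/k}$. Then $\Delta=U$, and we obtain the first term.

For the second term, take $\omega(0)=1+b$ and $\omega(\pm1)=-1$, so that $\mathbb E\omega(a)=b/2$. Since $\mathbb E[\rho_i^2\mid a_i]=(1+ba_i^2)/n$, we have $\mathbb E\Delta=0$ and $\mathbb EU\ge1$. Since $\mathbb E\rho_i^4\lesssim n^{-2}$, both $\Delta$ and $U$ have variance $O(1/n)$. Using $|\Delta|\le2U$ and Chebyshev's inequality,
$$\mathbb E(\Delta/U)^2\le4\,\mathbb E\Delta^2+4\,\mathbb P(U<1/2)\lesssim1/n.$$
We may therefore take $\eta=c\min\{1,\sqrt{nd/k}\}$. The larger of the two lower bounds proves the theorem. ∎

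### B.4 Proof of Corollary 6.1

The hypotheses force $K\ge1$ and $k\ge D$. Apply Theorem 4.1 with $M=I$ to the inputs $K^{-1}\Sigma^{-1/2}x$ and the parameters $K\Sigma^{1/2}w$. Put
$$z=\Sigma^{1/2}(w-w_0),\qquad S=\Sigma^{-1/2}S_g(w)\Sigma^{-1/2},\qquad h=\Sigma^{-1/2}\nabla L(w)-z.$$
Since $\sqrt{D/k}\,(1+KR/\sqrt n)\le2\Psi(KR)$, the theorem gives $\|S-I\|\le\epsilon$ and $\|h\|\le\epsilon$ whenever $\|z\|\le R$. One step maps $z$ to $(I-S^{-1})z-S^{-1}h$, whose norm is at most $2\epsilon(\|z\|+1)\le R$. The iterates therefore stay in the ball, and induction gives the stated bound. ∎

### B.5 Proof of Theorem 7.1

Put $\Gamma=\log(pN/\delta)$ and $\eta=e^{-4\Gamma}$. Here $D=d+t$, so $D\le n$ and $D\lesssim k$. For a unit vector $v\in\mathbb R^p$ and an admissible $w$, define
$$\phi(x)=\frac{v^\top J_w(x)}{\sqrt\Lambda},\qquad\psi(x)=\frac{f_w(x)-f_{w_0}(x)}{R\sqrt\Lambda}.$$

**Lemma B.3.** *(i) Each of $\phi^2$, $\psi^2$ and $|\phi\psi|$ is bounded pointwise by $x^\top Ax$ for some $A\succeq0$ with $\operatorname{tr}A\le1$, depending on $(v,w)$.*

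*(ii) Given the $N$ inputs, there is a net of at most $e^{Cpm\Gamma}$ pairs $(\phi,\psi)$ that approximates both functions of every pair within $\eta\|x_{ij}\|$ at every input.*

*Proof.* Dividing $w$, $w_0$ and $R$ by $B$ reduces to $B=1$ without changing $\phi$ or $\psi$.

(i) Split $v$ into layers $U_1,\dots,U_m$. Then $v^\top J_w(x)$ is a sum of $m$ products of weight matrices and diagonal activation matrices, with $U_\ell$ replacing $W_\ell$ in the $\ell$th product. Hence
$$|v^\top J_w(x)|\le\|U_1x\|+\sum_{\ell\ge2}\|U_\ell\|_F\|W_1x\|.$$
Cauchy–Schwarz gives $\phi^2\le x^\top Ax$ with $A=U_1^\top U_1+\sum_{\ell\ge2}\|U_\ell\|_F^2\,W_1^\top W_1$, whose trace is at most one. Replacing one layer at a time gives the same bound for $|f_w-f_{w'}|$, with $U_\ell=W_\ell-W_\ell'$. This handles $\psi^2$, and $|\phi\psi|\le(\phi^2+\psi^2)/2$.

(ii) We count activation patterns as in Bartlett et al. (2019). Once the patterns of the earlier layers are fixed, the at most $Np$ preactivations of a layer are polynomials in $w$ of degree at most $m$. There are thus at most $(2(2eNm)^p)^m$ patterns on the sample.

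By the proof of (i), $\psi(x)$ is $\|x\|/R$-Lipschitz in $w$, and $\phi(x)$ is $\|x\|$-Lipschitz in $v$. Among weights with the same pattern, telescoping the products shows that $\phi(x)$ is $\sqrt m\|x\|$-Lipschitz in $w$.

All admissible weights lie within $R'=\min\{R,2\sqrt p\}$ of $w_0$. Partition them into cells of diameter at most $\eta R'/(4m\sqrt p)$, and partition the unit sphere into cells of diameter at most $\eta/2$. This takes $e^{O(p\Gamma)}$ pairs of cells. Refine by activation pattern and choose one point from each nonempty part. ∎

**Lemma B.4.** *Fix a partition of the inputs into $k'$ groups of size $n'$. With probability at least $1-\delta/10$, every $g$ of the form $\phi^2$ or $\phi\psi$ satisfies*
$$\Big\|\Big(\frac1{n'}\sum_{i\le n'}g(x_{ij})-\mathbb Eg\Big)_{j\le k'}\Big\|_2\lesssim\sqrt{\frac{k'+V}{n'}}+\frac D{n'}.$$

*Proof.* Let $\tilde g$ be $g$ clipped to $[-\tau_0,\tau_0]$, where $\tau_0=C_0\Gamma$ and $C_0$ is a large absolute constant.

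We first bound the effect of clipping. The matrices in Lemma B.3(i) are convex combinations of zero and rank-one projections. By convexity,
$$\sum_{i,j}|g-\tilde g|(x_{ij})\le\max_{\|\theta\|=1}\sum_{i,j}\big((\theta^\top x_{ij})^2-\tau_0\big)_+=\max_{\mathcal I}\Big(\Big\|\sum_{(i,j)\in\mathcal I}x_{ij}x_{ij}^\top\Big\|-\tau_0|\mathcal I|\Big).$$
Apply the sub-Gaussian matrix bound to each nonempty index set $\mathcal I$, with $\tau=t+|\mathcal I|\log(30N)$. A union bound shows that the right side is $O(D)$, except with probability $\delta/29$. Convexity also gives $\mathbb E|g-\tilde g|\le4e^{-\tau_0/2}\le1/N$. Replacing $g$ by $\tilde g$ thus changes the norm in the lemma by $O(D/n')$.

For the clipped functions, symmetrisation reduces the task to bounding the $L_t$ norm of $\sup_gF_g$, where
$$F_g=\Big\|\Big(\frac1{n'}\sum_i\gamma_{ij}\tilde g(x_{ij})\Big)_j\Big\|_2.$$
Given the inputs, $F_g$ is $\tau_0/\sqrt{n'}$-Lipschitz in $\gamma$. By convexity again, its conditional mean is at most $X/n'$, where
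$$X=\max_{\|\theta\|=1}\Big(\sum_{i,j}(\theta^\top x_{ij})^4\Big)^{1/2}.$$
Apply Lemmas B.1 and B.2, with batch size one, to the bilinear map $(\theta_1^\top(x_{ij}x_{ij}^\top-\Sigma)\theta_2)_{i,j}$. They give $X\lesssim\sqrt N+d+s$ with probability at least $1-2e^{-s}$. Hence $\|X\|_{L_t}\lesssim\sqrt N+D$.

Passing to the net of Lemma B.3 changes $F_g$ by at most $2\eta\sum|\gamma_{ij}|\|x_{ij}\|^2$. The $L_t$ norm of this quantity is $O(\eta Ndt^{3/2})=O(1/N)$. Gaussian concentration and a union bound over the net now give
$$\Big\|\sup_gF_g\Big\|_{L_t}\lesssim\frac{\sqrt N+D}{n'}+\tau_0\sqrt{\frac{pm\Gamma+t}{n'}}\lesssim\sqrt{\frac{k'+V}{n'}}+\frac D{n'}.$$
Finally, a random variable exceeds $e^4$ times its $L_t$ norm with probability at most $e^{-4t}\le\delta/20$. ∎

*Proof of the theorem.* Put $\kappa=R\sqrt{\Lambda/n}$ and
$$a_j=\frac1{\sqrt n}\sum_i\xi_{ij}\phi(x_{ij}),\qquad\nu_j^2=\frac1n\sum_i\phi(x_{ij})^2.$$
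Let $b_j$ be $\sqrt n$ times the difference between the mean of $\phi\psi$ on batch $j$ and its mean on the whole sample. Then $\bar b=0$, and
$$\frac{v^\top S_g(w)v}\Lambda=\widehat{\rm Var}(\kappa b_j-a_j)=\frac1k\sum_ja_j^2-\bar a^2-\frac{2\kappa}k\sum_ja_jb_j+\frac{\kappa^2}k\|b\|^2. \tag{11}$$

Since $n\ge d+\log(k/\delta)$, we have $\max_j\|H_j\|\lesssim1$ with probability at least $1-\delta/5$. Apply Lemma B.4 with $(n',k')=(n,k)$ and with $(n',k')=(N,1)$. On the intersection of these events, for all $(v,w)$,
$$\max_j\nu_j^2\lesssim1,\qquad\|b\|^2\lesssim k,\qquad\Big|\frac1k\sum_j\nu_j^2-\mathbb E\phi^2\Big|\lesssim\sqrt{\frac Vk}. \tag{12}$$
The first bound uses $\nu_j^2\le\operatorname{tr}(AH_j)$, and the second uses $D^2/n\lesssim k$.

Condition on such inputs. The $a_j$ are then independent $\mathcal N(0,\nu_j^2)$ variables. Bernstein's inequality, the Gaussian tail bound and a union bound show that, with probability at least $1-\delta/5$, every pair in the net satisfies
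$$\Big|\frac1k\sum_j(a_j^2-\nu_j^2)\Big|+|\bar a|+\Big|\frac1k\sum_ja_jb_j\Big|\lesssim\sqrt{\frac Vk}. \tag{13}$$

To extend (13) beyond the net, note that $\|x_{ij}\|^2\le n\|H_j\|\lesssim n$, and that $\sum\xi_{ij}^2\lesssim N$ with probability at least $1-\delta/5$. Then $|a_j|,|b_j|\lesssim\sqrt N$. Passing to the net changes $a_j$, $b_j$ and $\nu_j^2$ by $O(\eta N^{3/2})$. It therefore changes the left side of (13) by $O(\eta N^2)=O(1/N)$, so (13) holds for all $(v,w)$.

Since $\mathbb E\phi^2=v^\top G(w)v/\Lambda$, equations (11)–(13) give
$$\frac{|v^\top(S_g(w)-G(w))v|}{\Lambda}\lesssim(1+\kappa)\sqrt{\frac Vk}+\kappa^2\lesssim\sqrt{\frac Vk}+\frac{\Lambda R^2}n.$$
The failure probabilities sum to less than $\delta$. Taking the supremum over $v$ completes the proof. ∎
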